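# Tight Detection Bounds for Reversible LLM Steganography and a Re-Embedding Proxy for Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding from which both the covertext and a $k$-bit payload can be recovered raises Kolmogorov complexity by about $k$ bits. Shportko proposed to detect this increase with a perplexity-based score, but his guarantee is void unless the payload exceeds the language model's error. We determine how much of the increase an efficient warden can see.

For every source and every size bound, we construct one polynomial-size score that rises in expectation by essentially the whole payload under *every* reversible embedding of that size, whatever its key. If the model's error and the spread of the source's surprisal together amount to $W$ bits, an efficient warden achieves advantage about $k/W$ on one text and detects reliably from $O(W^2/k^2)$ texts. Efficient reversible steganography is therefore never cryptographically secure.

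Both bounds are optimal if one-way functions exist, the first including its constant. For a perfect model, a polynomial-time embedding shows that perplexity is essentially the minimax detector. Finally, the increase cannot be observed pair by pair: a black-box warden holding both texts may need $2^{\Omega((W/k)^{1/3})}$ queries to tell which is the stegotext.

## 1 Introduction

A monitor of language-model outputs would like every hidden payload to leave a measurable trace. Shportko [1] argues that embedding a payload $P$ in a covertext $M_1$ without changing its meaning produces a stegotext $M_2$ with

$$K(M_2)\ \ge\ K(M_1)+K(P)-O(\log n).\tag{1}$$

He proposes a difference of perplexity ratios, the Quadroculars score, as a computable proxy for this increase.

Inequality (1) needs a further hypothesis. Any two strings have identical semantic load in the sense of [1], since the semantic description $S$ may be the pair itself. The proof also infers $K(S\mid M_2)=O(1)$ from $K(M_2\mid S)=O(1)$, which is invalid. If a text consists of $n$ incompressible choices between synonyms, overwriting half of them preserves meaning and adds no complexity. What the proof uses is *reversibility*: $M_2$ determines $M_1$ as well as $P$.

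Two questions remain once reversibility is assumed. First, does any efficient score obey (1)? The bound in [1] is informative only when the payload exceeds $2\varepsilon T$, where $T$ is the number of tokens and $\varepsilon$ is the model's error per token. One might expect cryptography to hide anything smaller. Second, how does the best possible detection depend on the quality of the model? For Binoculars scores this dependence is left open in [1]. We consider all efficient tests.

We prove the following.

1. A score computed by repeatedly *re-embedding* into the suspect text satisfies (1) in distribution, for every source and every model. It gives detection advantage about $k/W$, even for one-bit payloads (Section 3).
2. A single polynomial-size score satisfies (1) in expectation for all small embeddings at once, which yields a square-root law. For perfect models we find the optimal detectability of each autoregressive source (Section 4).
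3. Two constructions show that the detection bounds are optimal, and that no efficient black-box score satisfies (1) pair by pair (Section 5).

## 2 Related Work

**Information-theoretic and provable steganography.** Without reversibility, undetectable embedding is possible [2, 3], including for language models [4]. The lower bounds in [5, 6] concern the encoder's description length and query cost. Kalker and Willems [7] found the capacity of reversible embedding for memoryless sources. Ker [8] proved a square-root law for batches, under assumptions on how a detector responds to embedding. We prove that an efficient responsive detector always exists.

**Embezzlement.** Adding entropy to a distribution unnoticed is a classical analogue of entanglement embezzlement. There, error of order $k/n$ is known to be optimal [9], and the concentration of the spectrum governs individual catalysts [10, 11]. These results concern unbounded observers who know the state. Our wardens are efficient and face sources that may be pseudorandom. The construction in Section 5.1 is a pseudorandom version of the catalyst of Leung, Toner and Watrous [12].

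**Re-embedding and computational entropy.** Image steganalysts have measured remaining lossless capacity [13] and used repeated embedding as a source of features and training data [14, 15]. These methods carry no guarantee for general sources. Iterating an invertible compressor until counting gives a contradiction is familiar from the weak pigeonhole principle; see [16]. Our use of minimax and sampling follows [17]. Hardness of search in a different random tree appears in [18]. We know of no earlier efficient detector for all reversible embeddings.

## 3 Theoretical Results

**Notation.** Logarithms are binary. Texts lie in $\{0,1\}^n$, where $n\ge12$ is a cap on length and shorter texts are padded. The covertext $M_1$ has an arbitrary law $\mu$. The warden has a language model $\nu$, with code length

$$\ell(x)=\min\{n,\lceil-\log\nu(x)\rceil\}.$$

Apart from rounding and the cap, this is the number of tokens times the log-perplexity. It satisfies

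$$|\{x:\ell(x)\le t\}|\le\min\{2^t,2^n\},\qquad \sum_x2^{-\ell(x)}\le2.\tag{2}$$

The *advantage* of a test is $\Pr[\text{accept }M_2]-\Pr[\text{accept }M_1]$. We fix $\lambda=\lceil3\log n\rceil+2$, so that $(n+\lambda+2)2^{-\lambda}\le n^{-2}$.

**Definition 1 (Embedding and Gain).** An embedding is a pair of total maps indexed by a random string $r$, which contains the key and all coins. The map $\mathrm{Embed}_r$ takes a text $x$ and a payload $p\in\{0,1\}^k$ to a stegotext $y$ and a *hint* $u\in\{0,1\}^b$. The hint is never transmitted. The step is *valid* if

$$\mathrm{Undo}_r(y,u)=(x,p).$$

The *gain* is $g=k-b$, and we assume $g\ge1$. The *error* $\delta$ is the probability of an invalid step when $M_1\sim\mu$, a uniform payload $P$, and $r$ are independent. The embedding is *efficient* if sampling $r$ and computing both maps take polynomial time.

Reversible embeddings are the case $b=0$, $g=k$. Hints cover other schemes too. For example, if a scheme with an extractable payload only inserts words, the positions of those words are a sufficient hint.

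**Definition 2 (Slack).** The model has *slack $W$ with exception $\eta$*, for an integer $1\le W\le n$, if there is an integer $0\le h\le n$ such that with probability at least $1-\eta$,

$$\mu(M_1)\le2^{-h}\quad\text{and}\quad\ell(M_1)\le h+W.$$

We call such covertexts *typical*.

Every model has slack $n$ with exception $0$. Suppose that $\mu$ is computable, that its surprisal usually lies in an interval of length $\sigma$, and that the model-quality assumption A1 of [1] holds on most covertexts. Then one may take $W=\varepsilon T+\sigma+O(\log n)$.

**Definition 3 (Re-Embedding Score).** Starting from $x_0=x$, obtain $x_j$ from $x_{j-1}$ by embedding a fresh uniform payload with a fresh $r_j$. Check each step with $\mathrm{Undo}$, and stop at the first invalid one. If $\tau$ steps were valid, put

$$Z(x)=\min_{0\le j\le\tau}\bigl(\ell(x_j)-jg\bigr).$$

The warden samples its own keys, so it needs no secret to compute $Z$.

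**Theorem 4.** *For every embedding and every model:*

*(a) Computing $Z(x)$ takes at most $n/g+2$ steps in expectation.*

*(b) For every integer $t\le n$, we have $\sum_x\Pr[Z(x)\le t]\le(n-t+2)2^t$.*

*(c) For every $x$, with probability at least $1-1/n$,*
$$K(x)-O(\log n)\le Z(x)\le\ell(x),$$
*where $K$ is conditional on programs for the model and the embedding.*

*(d) For every covertext $x$, with stegotext $M_2$, the evaluations of $Z(x)$ and $Z(M_2)$ can be coupled so that*
$$Z(M_2)\ \ge\ Z(x)+g$$
*whenever the step producing $M_2$ is valid.*

*Proof.* Write $G_j=jg$ for the total gain of $j$ steps.

*Step 1 (Counting valid runs).* Fix $r_1,\dots,r_j$ and a set $A$ of texts. If $j$ steps are valid, then $x_j$ and the $j$ hints determine $x_0$ and all $j$ payloads. So at most $|A|2^{jb}$ tuples $(x_0,p_1,\dots,p_j)$ give a valid run ending in $A$. Each payload sequence has probability $2^{-jk}$. Hence

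$$\sum_x\Pr[\tau\ge j,\ x_j\in A\mid x_0=x]\ \le\ 2^{-G_j}|A|.\tag{3}$$

*Step 2 (Running time).* Taking $A=\{0,1\}^n$ gives $\Pr[\tau\ge j]\le\min\{1,2^{n-jg}\}$. Summing over $j\ge1$ gives $\mathbb E\tau\le n/g+1$, which proves (a).

*Step 3 (Few texts score low).* If $Z(x)\le t$, then $\ell(x_j)\le t+G_j$ for some $j\le\tau$. By (2), (3) and $G_j\ge j$,

$$\sum_x\Pr[Z(x)\le t]\le\sum_{j\ge0}\min\{2^t,2^{n-j}\}=(n-t+2)2^t.$$

*Step 4 (Comparison with $K$).* The term $j=0$ gives $Z\le\ell$. For $-\lambda\le t\le n$, the set $\{x:\Pr[Z(x)\le t]>1/n\}$ is enumerable and has at most $n(n+\lambda+2)2^t$ elements. It is empty for $t=-\lambda$ and contains every text for $t=n$. Take the least $t$ for which it contains $x$. Then $K(x)\le t+O(\log n)$ and $\Pr[Z(x)<t]\le1/n$.

*Step 5 (Coupling).* Evaluate $Z(M_2)$ with fresh randomness. Evaluate $Z(x)$ by using the sender's step as the first step and then following the run from $M_2$. Both evaluations have the correct law. If the first step is valid, then $Z(x)=\min\{\ell(x),Z(M_2)-g\}$. ∎

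**Corollary 5 (Detection Floor).** *If the model has slack $W$ with exception $\eta$, comparing $Z$ with a random threshold achieves*

$$\text{advantage}+\delta\ \ge\ \frac{1-\eta-n^{-2}}{\lceil(W+\lambda)/g\rceil}.$$

*Proof.* By Theorem 4(b),

$$\Pr[M_1\text{ typical},\ Z(M_1)\le h-\lambda]\le2^{-h}(n+\lambda+2)2^{h-\lambda}\le n^{-2}.\tag{4}$$

Thus $Z(M_1)\in(h-\lambda,h+W]$ with probability at least $1-\eta-n^{-2}$. Cover these integers by $\lceil(W+\lambda)/g\rceil$ windows $[t,t+g)$. Theorem 4(d) gives

$$\Pr[Z(M_2)\ge t+g]\ge\Pr[Z(M_1)\ge t]-\delta.$$

So the test "$Z\ge t+g$" has advantage at least $\Pr[t\le Z(M_1)<t+g]-\delta$. Choose the window uniformly. ∎

**Interpretation.** With the uniform model and $W=n$, the warden needs to know nothing about the source. Hence no efficient embedding with positive gain and negligible error is computationally undetectable, on any source. A better model improves the advantage from about $g/n$ to about $g/W$.

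## 4 From Re-Embedding to Universal Proxies

The score $Z$ depends on the embedding algorithm, and its guarantee is an average over keys. We now remove both restrictions.

### 4.1 One Score for All Small Embeddings

An embedding has *size $s$* if, for each $r$, both of its maps have circuits of size at most $s$.

**Theorem 6.** *Let $\ell$ have a circuit of size $s\ge n$, and let the model have slack $W$ with exception $\eta$ on $\mu$. Put $R=2W+\lambda$. There is a deterministic circuit $\Phi$ of size $s\cdot\mathrm{poly}(n)$, with values in an interval of length $R$, such that every embedding of size $s$, gain $g\le W$ and error $\delta$ satisfies*

$$\mathbb E\,\Phi(M_2)\ \ge\ \mathbb E\,\Phi(M_1)+(1-\eta)g-R\delta-3/n.$$

*For the choice $h=0$, $W=n$, $\eta=0$, which is always available, $\Phi$ also satisfies $\sum_x2^{-\Phi(x)}=O(n)$ and*

$$K(x\mid\Phi)-O(\log n)\le\Phi(x)\le\ell(x)\quad\text{for all }x.$$

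*Proof.* Let $\mathcal E$ be the finite set of embeddings of size $s$ and gain at most $W$ with $r$ hardwired. Write $g_e$ and $\delta_e$ for the gain and error of $e\in\mathcal E$. The claimed inequality is linear, so it suffices to prove it for these.

*Step 1 (Mixing embeddings).* Given a distribution $\pi$ on $\mathcal E$, run Definition 3 with a fresh $e_j\sim\pi$ at each step. Replace $jg$ by $G_j=g_{e_1}+\dots+g_{e_j}$. Conditionally on the $e_j$, the proof of (3) is unchanged, and $G_j\ge j$. So Theorem 4(b), Theorem 4(d) and (4) still hold.

Let $\bar Z$ be $Z$ clipped to $[h-\lambda,h+2W]$. After $J=n+\lambda$ valid steps the score is at most $-\lambda$, so $\bar Z$ depends only on the first $J$ steps. For $\omega=(e_1,\dots,e_J)$, let $f_\omega(x)$ be the mean of $\bar Z(x)$ over the payloads.

*Step 2 (A score for each mixture).* Let the sender use $e\sim\pi$, and couple as in Theorem 4(d). Let $F$ be the event $h-\lambda<Z(M_1)\le h+W$. We claim that

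$$\bar Z(M_2)-\bar Z(M_1)\ \ge\ g_e\mathbf 1_F-R\,\mathbf 1_{\text{invalid}}.$$

For a valid step, the left side is nonnegative. On $F$ it is at least $g_e$, because $Z(M_1)+g_e\le h+2W$. For an invalid step, the left side is at least $-R$. On $F$ it is at least $-(W+\lambda)\ge g_e-R$.

Since $e$ is independent of $M_1$ and $g_e\le n$, (4) gives $\mathbb E[g_e\mathbf 1_F]\ge(1-\eta)\mathbb Eg_e-1/n$. Write $M_2^e$ for the stegotext under $e$, and define

$$V(\omega,e)=\mathbb Ef_\omega(M_2^e)-\mathbb Ef_\omega(M_1)-(1-\eta)g_e+R\delta_e.$$

We have shown that $V$ has mean at least $-1/n$ for independent $\omega\sim\pi^J$ and $e\sim\pi$.

*Step 3 (Minimax).* This holds for every $\pi$. By the minimax theorem for finite games, some distribution of $\omega$ has $\mathbb E_\omega V(\omega,e)\ge-1/n$ for every $e$. Put $f=\mathbb E_\omega f_\omega$.

*Step 4 (Sampling).* Draw $n^3R^2$ independent sequences $\omega$ together with their payloads. Let $\Phi$ be the average of the resulting clipped scores. By Hoeffding's inequality, each $x$ has $|\Phi(x)-f(x)|>1/n$ with probability at most $2e^{-2n}<2^{-n}$. Fix a draw for which this happens for no $x$. Each clipped score has a circuit of size $O(Js)$, and the first claim follows.

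*Step 5 (Comparison with $K$).* If $h=0$ and $W=n$, only the lower clipping is active, so $Z\le\bar Z\le\ell$. Hence $\Phi\le\ell$. Jensen's inequality, (3) applied to singletons, and (2) give

$$\sum_x2^{-f(x)}\le\sum_{j=0}^J\sum_x\mathbb E\bigl[\mathbf 1_{\tau\ge j}\,2^{G_j-\ell(x_j)}\bigr]\le2(J+1).$$

Thus $\sum_x2^{-\Phi(x)}=O(n)$. A Shannon code then gives the bound on $K(x\mid\Phi)$. ∎

### 4.2 A Square-Root Law

**Corollary 7 (Batch Detection).** *Let $\eta\le1/8$. Suppose that $N$ independent covertexts are processed independently by embeddings of size $s$, gain $g\le W$ and error at most $g/(8R)$. Thresholding the average of $\Phi$ has both error probabilities at most $\exp(-Ng^2/(8R^2))$.*

*Proof.* Each embedding raises the mean of $\Phi$ by at least $3g/4-3/n\ge g/2$. Apply Hoeffding's inequality at the threshold $\mathbb E\Phi(M_1)+g/4$. ∎

The embeddings may differ from text to text, and a reused key can be treated as hardwired. To escape reliable detection, the total gain $Ng$ must be $O((W+\log n)\sqrt N)$.

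### 4.3 Perplexity Under a Perfect Model

When the warden can evaluate $\mu$ itself, the answer can be found source by source. Put

$$\iota(x)=-\log\mu(x),\qquad\Lambda(w)=\max_t\Pr[t\le\iota(M_1)<t+w].$$

**Theorem 8.**

*(a) For every embedding and every $0<a<g$, some threshold test on $\iota$ has advantage at least $\Lambda(g-a)-2^{-a}-\delta$.*

*(b) Let the next-bit probabilities of $\mu$ be dyadic rationals computable in polynomial time, and allow stegotexts to be $k$ bits longer than covertexts. For every $\gamma\in(0,1/2)$ there is a reversible $k$-bit embedding with zero error and running time $\mathrm{poly}(n,k,1/\gamma)$ against which every test has advantage at most*

$$\Lambda\bigl(k+O(\log(1/\gamma))\bigr)+\gamma.$$

Part (a) is a standard information-spectrum converse [19]. The new part is (b), which combines randomly rotated arithmetic codes, as in [20], with a shift in surprisal rank.

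*Proof.*

*Step 1 (The converse).* Fix $r$. At most $2^{t+k-a}$ pairs $(y,u)$ have $\iota(y)<t+g-a$. Each comes from at most one valid pair $(x,p)$, whose probability is at most $2^{-t-k}$ if $\iota(x)\ge t$. Averaging over $r$,

$$\Pr[\iota(M_2)\ge t+g-a]\ge\Pr[\iota(M_1)\ge t]-2^{-a}-\delta.$$

Subtract $\Pr[\iota(M_1)\ge t+g-a]$ and optimize $t$ to obtain (a).

*Step 2 (Candidates).* For (b), set $N=\lceil36/\gamma^2\rceil$, $a=\lceil\log(2N^2/\gamma)\rceil$ and $w=k+a+1$. Arithmetic coding partitions $[0,1)$ into half-open intervals $I_x$ of length $\mu(x)$. Put $d(x)=\lceil\iota(x)\rceil+k$. Then $I_x$ contains at least $2^k$ multiples of $2^{-d(x)}$. Let $\xi$ be the one indexed by $p$. It determines $(x,p)$ efficiently.

The key consists of independent uniform shifts $\theta_1,\dots,\theta_{N-1}\in[0,1)$. Since all endpoints are dyadic, polynomially many bits per shift give the same probabilities exactly. Put $y_0=x$, and let $y_i$ be the text whose interval contains $\xi+\theta_i \bmod 1$. For a random covertext, $y_0,\dots,y_{N-1}$ are independent with law $\mu$.

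*Step 3 (Shifting the rank).* Sort these texts by $\iota$, breaking ties at random. Let $D$ be the largest number of their surprisals in any window $[t,t+w)$. Let $y$ be the text $D$ places after $y_0$, cyclically.

Given the sorted list, the position of $y_0$ is uniform. Hence $y$ has law $\mu$, and the shift wraps around with probability $\mathbb ED/N$.

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that an empirical distribution function of $N$ independent samples has uniform error above $z$ with probability at most $2e^{-2Nz^2}$. Integrating gives

$$\mathbb ED/N\le\Lambda(w)+3/\sqrt N\le\Lambda(w)+\gamma/2.$$

Without wraparound, the definition of $D$ forces $\iota(y)\ge\iota(x)+w$. In that case $d(x)\le d'(y)$, where $d'(y)=\lfloor\iota(y)\rfloor-a$.

*Step 4 (Decoding).* Given $y$ with $d'(y)\ge0$, look for an index $i$ and a multiple $\xi'\in[0,1)$ of $2^{-d'(y)}$ with $\xi'+\theta_i\bmod1\in I_y$. Each $i$ gives at most one solution. Without wraparound, the true $\xi$ is a solution.

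For $i'\ne i$, the shift $\theta_{i'}$ is independent of $y_i$. It gives a solution for $y_i$ with probability at most $2^{d'(y_i)}\mu(y_i)\le2^{-a}$. So a spurious solution exists with probability at most $N^22^{-a}\le\gamma/2$.

The sender transmits $y$ if it decodes uniquely to $(x,p)$. Otherwise the sender transmits $x$ followed by $p$, which is recognized by its length. There is no error, and the output differs from $y\sim\mu$ with probability at most $\Lambda(w)+\gamma$. ∎

**Interpretation.** Up to $O(\log(1/\gamma))$ payload bits and $O(\gamma)$ in advantage, perplexity is the minimax detector for every autoregressive source. The construction can also preserve meaning. Suppose the meaning $S$ of a text is efficiently computable and $\mu(\cdot\mid S)$ is available as an autoregressive model. Apply both parts within each class, writing any appended bits as meaningless padding. Then $\Lambda$ is replaced by its average over $S$.

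## 5 Matching Constructions

In this section each bit of a text selects one of two synonyms in a fixed template. All texts therefore have the same meaning.

### 5.1 Staircase Encoding

Assume that there are one-way functions secure against polynomial-size circuits. Then there are pseudorandom generators, secure against such circuits, that stretch $\kappa$ bits to any polynomial length [22]. Below, $h$, $k$, $N$ and $m\ge2$ are polynomially bounded in $\kappa$.

**Theorem 9.** *Let $W=mk+\lceil\log(m+1)\rceil$ and $n=h+W$. There are two sources on which the uniform model has slack $W$ with exception $0$, and an efficient reversible $k$-bit embedding with zero error on both, with the following properties.*

*(a) On the first source, every polynomial-size warden has advantage at most $1/m+\mathrm{negl}(\kappa)$. A variant of the embedding has error $1/m$ and allows only negligible advantage.*

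*(b) On the second source, every polynomial-size warden given $N$ texts has advantage at most $\pi\sqrt N/(m+1)+\mathrm{negl}(\kappa)$.*

*(c) On both sources, an unbounded warden has advantage at least $1-2^{\kappa-k}$ from one text.*

*Proof.*

*Step 1 (Construction).* A text consists of $h$ free bits, a level $i\in\{0,\dots,m\}$, and $m$ blocks of $k$ bits. In a covertext the free bits are uniform and $i<m$. The first $i$ blocks are a prefix of a generator output, and the rest are zero. The level is uniform in the first source. In the second, its probability is proportional to $\alpha_i^2$, where

$$\alpha_i=\sin((i+1)\phi),\qquad\phi=\pi/(m+1).$$

The embedding writes $p$ into block $i+1$ and increments the level. This is reversible. Every covertext has probability at most $2^{-h}$ and code length $h+W$.

*Step 2 (Removing the generator).* Replace generator outputs by uniform strings. By a hybrid argument over the texts, this changes the warden's acceptance probability negligibly under either hypothesis. Covertexts and stegotexts now have the same law given their level. It remains to compare the level distribution with its shift by one.

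*Step 3 (Comparing levels).* For uniform levels, the total variation distance is $1/m$. The variant sends level $m-1$ to level $0$ and erases all blocks. It has error $1/m$ and distance $0$.

For the second source, $\alpha_{-1}=\alpha_m=0$ and $\alpha_{i-1}+\alpha_{i+1}=2\alpha_i\cos\phi$. So the Bhattacharyya coefficient of the two level distributions is

$$\frac{\sum_i\alpha_i\alpha_{i-1}}{\sum_i\alpha_i^2}=\cos\phi.$$

Their $N$-fold products are at distance at most $\sqrt{1-\cos^{2N}\phi}\le\phi\sqrt N$.

*Step 4 (Unbounded detection).* Among covertexts of level $i+1$, block $i+1$ takes at most $2^\kappa$ values. In a stegotext of that level it is uniform. Testing membership in the support of $\mu$ proves (c). ∎

**Interpretation.** When $k+\log n=o(W)$, Corollary 5 gives $\text{advantage}+\delta\ge(1-o(1))k/W$. Part (a) matches this, including the constant, and part (b) matches Corollary 7. If also $\kappa=o(k)$, the surprisal of the source varies by only $\kappa+O(\log m)$ bits. Almost all of the slack is then model error, and a perfect model would detect almost surely.

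The efficiency of $\mathrm{Undo}$ is also necessary. Let $M_1$ be an $n$-bit generator output, and let $H_r$ be a pairwise independent hash to $2\kappa$ bits. The $n$-bit stegotext $(H_r(M_1),P)$ is uniform, so it is computationally undetectable. Yet exhaustive search over seeds recovers $M_1$ with error at most $2^{-\kappa}$. A complexity increase of $n-2\kappa$ bits can thus be invisible to every efficient proxy.

### 5.2 Hidden-Lifetime Encoding

The Quadroculars score compares a stegotext with its own covertext, and (1) concerns such pairs. Theorems 4 and 6 compare only distributions. In the staircase, a paired test succeeds by reading the level. We now show that pairing can be almost useless.

**Theorem 10.** *Let $2\le m\le q\le2^{k/3}$ and $n=(2m+2)k$. There is a distribution over oracles, each providing a source sampler and a reversible $k$-bit embedding with zero error, with the following property. Every warden that makes at most $q$ queries, and receives $M_1$ and $M_2$ in random order, identifies the stegotext with probability at most*

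$$\frac12+O\!\left(\frac{\log^3q}{m}\right).$$

*The probability includes the choice of oracle.*

We hide from the warden how many more times a text can be re-embedded, using the following search game.

Consider a forest of infinitely deep, infinitely branching trees. Each non-root node $v$ has independent coins $B_{v,1},B_{v,2},\dots$, each of which *fails* with probability $\rho$. A node $z$ is *alive* if $B_{v,j}$ passes for every non-root proper ancestor $v$ and every $j\le\mathrm{dist}(v,z)$. Thus a failed coin $B_{v,j}$ has no effect until $j$ generations later.

A searcher starts with two roots. A query either obtains a new root or tests a new child of a discovered node. The child is discovered if it is alive.

**Lemma 11.** *Let $c$ and $L$ be positive integers with $2^L>q$. A searcher making $q$ queries discovers a node of depth $2cL$ with probability at most $(q+2)Le^{-\rho c^2}$.*

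*Proof.* Heights and leaves refer to the final forest of discovered nodes.

*Step 1 (Exposing coins).* When $z$ is tested, expose in a fixed order all unexposed coins $B_{v,\mathrm{dist}(v,z)}$, for non-root proper ancestors $v$. Together with earlier coins, these decide whether $z$ is alive. Each newly exposed coin fails with probability $\rho$ given the past. Two facts follow from this rule:

- If a non-root node $v$ has height at least $j$, then $B_{v,1},\dots,B_{v,j}$ were exposed and passed.
- If $B_{v,j}$ was exposed, then $v$ has height at least $j-1$.

*Step 2 (Lucky groups).* For a discovered node $w$ and $0\le i<L$, the *group* $(w,i)$ consists of the coins $B_{v,j}$ with $v$ at distance $1,\dots,c$ below $w$ and $2ci<j\le2ci+c$. Call it *lucky* if at least $c^2$ of its coins are exposed and the first $c^2$ all pass.

No coin of the group is exposed before $w$ is discovered. Indexing $w$ by order of discovery, each group is therefore lucky with probability at most $(1-\rho)^{c^2}$. There are at most $(q+2)L$ groups.

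*Step 3 (Without luck, the work doubles).* Suppose that no group is lucky. We show by induction on $i\le L$ that a node of height at least $2ci$ has at least $2^i$ leaves in its subtree. The case $i=0$ is trivial.

Let $w$ have height at least $2c(i+1)$. Let $v_1,\dots,v_c$ be the first nodes below $w$ on a longest path. Each has height at least $2ci+c$, so their $c^2$ coins in the group $(w,i)$ were exposed and passed.

The group is not lucky, so it also contains an exposed, failed coin $B_{v,j}$. The node $v$ is off the path and has height at least $j-1\ge2ci$. Let $v_a$ be the path node at the same depth as $v$. The subtrees of $v$ and $v_a$ are disjoint, and each has at least $2^i$ leaves. This completes the induction.

A root of height $2cL$ would therefore require at least $2^L>q$ queries. ∎

*Proof of Theorem 10.* We may assume $m\ge C\log^3q$ for a large constant $C$, since otherwise the claim is trivial. Put

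$$L=\lfloor\log q\rfloor+1,\qquad c=\Bigl\lfloor\frac{m-1}{2L}\Bigr\rfloor,\qquad\rho=\frac{\ln((q+2)Lm)}{c^2}=O\!\left(\frac{\log^3q}{m^2}\right).$$

*Step 1 (Construction).* Take $2^k$ trees of depth $m$. Each internal node has one child for every $(r,p)\in\{0,1\}^k\times\{0,1\}^k$. Define coins and alive nodes as above. Give the nodes distinct random $n$-bit names, avoiding a reserved string $\bot$. At most a $2^{1-k}$ fraction of strings are names.

The source outputs the name of a uniform root, and keys are uniform. The map $\mathrm{Embed}_r(x,p)$ returns the name of the $(r,p)$-child of $x$ if that child exists and is alive. The map $\mathrm{Undo}_r(y)$ returns the parent's name and $p$ if $y$ names an $(r,p)$-child. All other queries return $\bot$. Children of roots are always alive, so the error is zero.

*Step 2 (Reduction to search).* Call an execution *bad* if the warden submits a name it has not been given, queries the sender's key, or samples a root already seen. Sample the oracle lazily. Until the execution is bad, the sender's key is uniform among untried keys, and unseen names are uniform among unused strings. So it is bad with probability $O(q^22^{-k})=O(1/m)$.

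In other executions, names are fresh random labels and $\mathrm{Undo}$ reveals nothing new. The edge from $M_1$ to $M_2$ is never crossed. The warden can only obtain new roots and test children of known nodes.

*Step 3 (Symmetry).* At most $m$ coins of $M_2$ matter, and all of them pass with probability at least $1-\rho m$. In that case $M_2$ behaves as a root, except that its tree has depth $m-1$.

The execution then agrees with the infinite search game, with $M_1$ and $M_2$ as its two initial roots, until a node of depth $m-1$ is discovered in that game. Since $2cL\le m-1$, Lemma 11 bounds the probability of this by $1/m$.

In the infinite game the warden's view is independent of the order of the two texts. Its success probability is therefore at most $1/2+\rho m+O(1/m)$. ∎

**Interpretation.** Here $W=n$, so $m=\Theta(W/k)$. Applying Corollary 5 to just one of the two texts already succeeds with probability $1/2+\Omega(1/m)$. With polynomially many queries, seeing the covertext improves the bias by at most a polylogarithmic factor. Taking $q=2^{c_0m^{1/3}}$ for a small constant $c_0$, with $m$ large and $k\ge3\log q$, shows that a score ranking $M_2$ above $M_1$ with probability $2/3$ needs $2^{\Omega(m^{1/3})}$ queries.

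## 6 Discussion and Conclusion

The proposal in [1] was to derive a floor on detectability from an increase in Kolmogorov complexity. An increase alone gives no floor against efficient wardens. It does give one when the embedding can be efficiently applied and undone. A polynomial-size proxy then sees the whole payload on average, and the optimal worst-case advantage is $(1+o(1))k/W$ for $k+\log n=o(W)$. The pairwise form of (1) has no efficient black-box counterpart.

**Limitations.** Our detectors require positive gain. They say nothing about schemes that discard as much information as they add, and we do not claim that the color scheme of [1] has positive gain. The floor disappears at error about $g/W$, as Theorem 9 shows it must. The circuit in Theorem 6 depends on the source, and we give no efficient way to find it. Theorem 8(b) uses a fresh key for each text. Theorem 10 is an oracle result.

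**Future work.** It remains open whether the universal score can be learned efficiently from covertexts, whether Theorem 10 holds without an oracle under standard assumptions, and whether its exponent $1/3$ can be raised.
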